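# A Stochastic Newton Method Estimates Its Own Covariance When the Dimension Is Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference with a one-pass stochastic Newton method when the sample size $n$ is only a constant multiple of the dimension $d$. The method is the classical moment-matching update, which uses the gradient and Hessian of a smoothed likelihood. We prove that the inverse Hessian it stores is a consistent estimate of its error covariance, and that all but $o(d)$ studentized coordinates are asymptotically normal. The covariates may be non-Gaussian, and their covariance may change with every sample. For linear regression with unknown smooth log-concave noise, the resulting intervals are valid at every fixed parameter. For logistic and other smooth log-concave models, they are valid under a Gaussian prior. We also obtain the limiting risk from a scalar integral equation. For isotropic problems with a non-quadratic loss, it lies strictly between the first-order and the optimal offline learning curves.

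## 1. Introduction

We consider the stochastic optimization problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E[\ell(a^Tx,y)],\qquad \ell(z,y)=-\log p(y\mid z),\tag{1}$$

where the response $y$ has density $p(\cdot\mid a^Tx^\star)$ given the covariate $a$, so that $x^\star$ is a minimizer. One example is linear regression, $y=a^Tx^\star+\epsilon$ with noise density $e^{-\varrho}$, for which $\ell(z,y)=\varrho(y-z)$. Another is logistic regression. We want confidence intervals for $x^\star$ after one pass over $n$ samples, with $n$ and $d$ of the same order.

For stochastic gradient descent (SGD) in fixed dimension, asymptotic normality is due to [18], and covariance estimators are given in [6, 26]. In growing dimension, [1] obtains intervals for least-squares SGD when $n\gtrsim d^{1+\delta}$. When $n$ is proportional to $d$, deterministic limits for the risk of first-order methods are known [7, 10, 25].

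Second-order methods with rank-one Hessian updates are analyzed in [4, 21], and sketched methods in [16]. Kuang, Na and Anitescu [11, 12] showed that a weighted sample covariance of the sketched Newton iterates estimates their limiting covariance without a matrix inversion. Later work accelerates the solver [8, 23] and restores statistical efficiency [24]. The limit theorems in these papers keep $d$ fixed. The frequentist validity of one-pass Bayesian updates is studied in [14], and Gaussian approximation of the posterior has been established for $n\gg d^2$ [9]. For $n$ proportional to $d$, there is an exact theory of offline estimators [2, 3, 20]. It uses the fact that the estimator is a minimizer or a posterior mean. A one-pass Newton iterate is neither, and it is correlated with the random matrix that preconditions it.

We take up the question of [12] in this proportional regime, and prove three things.

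1. Once the derivatives of the loss are smoothed, the stored inverse Hessian is a consistent covariance estimate and gives asymptotically exact intervals (Section 3).
2. The risk converges to the solution of an explicit scalar equation (Section 4).
3. The method trails the optimal offline curve by $O(d)$ samples, whereas the first-order curve trails it by order $d\log(n/d)$ samples (Section 5).

To our knowledge, these are the first exact results on risk and coverage for a one-pass second-order method with a non-quadratic loss and $n=O(d)$.

The update itself is due to Masreliez [15] and Opper [17]. It is derived by treating the current error as Gaussian, and our results justify that treatment in high dimension. The proofs borrow the short-time iteration of an infinite hierarchy from kinetic theory [13], the method of characteristics for resolvents [22], and Lindeberg's replacement argument. Resolvent statistics of SGD iterates appear in [7], where the matrix is deterministic.

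**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_4$ for the $\ell_4$ norm. For a $d\times d$ matrix, $\langle A\rangle=\operatorname{tr}(A)/d$ and $|A|_{\rm dg}=d^{-1}\sum_j|A_{jj}|$. Derivatives of $\ell$ are taken in its first argument. The standard normal distribution function is $\Phi$. Limits are taken as $d\to\infty$ unless stated otherwise, and $T$ is an arbitrary fixed constant.

## 2. Recap: Moment-Matching Newton Method

The method stores an iterate $x_t$ and a matrix $P_t=B_t^{-1}$.

**Step 1: Smooth the loss.** Given the sample $(a_t,y_t)$, compute $u_t=a_t^Tx_t$ and $v_t=a_t^TP_ta_t$. With $G\sim\mathcal N(0,1)$, define

$$\ell_v(u,y)=-\log\mathbb E\,e^{-\ell(u+\sqrt vG,\,y)},\qquad g=\partial_u\ell_v,\qquad k=\partial_u^2\ell_v,\qquad h=\frac{k}{1-vk}.$$

Let $g_t,k_t,h_t$ be their values at $(u_t,y_t,v_t)$. These require only one-dimensional integrals.

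**Step 2: Take the Newton step.** Set $x_{t+1}=x_t-g_tP_ta_t$.

**Step 3: Update the inverse Hessian.** Set $P_{t+1}=P_t-k_tP_ta_ta_t^TP_t$. Equivalently, $B_{t+1}=B_t+h_ta_ta_t^T$.

A step costs $O(d^2)$ operations and inverts no matrix. Replacing $v_t$ by zero in $g_t$ and $h_t$ gives the Hessian-averaged Newton method of [12], with exact solves and stepsize $1/t$. In fixed dimension $v_t$ tends to zero, but here it is of order one. We write $e_t=x^\star-x_t$.

## 3. Consistency and asymptotic normality

The constants $\gamma,\Upsilon>0$ and the loss $\ell$ do not depend on $d$.

**Assumption 1** *We have $a_t=L_t\zeta_t/\sqrt d$, where $L_t$ is a deterministic $d\times d$ matrix and $\Sigma_t:=L_tL_t^T\preceq\Upsilon I$. The vector $\zeta_t$ is independent of $x^\star$ and the past. Its entries are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one. Given $x^\star$, the past and $a_t$, the response $y_t$ has density $p(\cdot\mid a_t^Tx^\star)$ with respect to a fixed measure $\nu$.*

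**Assumption 2** *The loss is $C^6$ in $z$, with $0\le\ell''\le\Upsilon$ and $|\ell^{(r)}|\le\Upsilon$ for $3\le r\le6$.*

**Assumption 3** *One of the following holds.*

*(a) (Fixed parameter.) The vector $x^\star$ is arbitrary, $\ell(z,y)=\varrho(y-z)$, and the noise has mean zero and variance $\sigma^2$. For some $\alpha_0>1$, there are $n_0=\lceil\alpha_0d\rceil$ preliminary samples that satisfy Assumption 1 with a common factor $L$, where $LL^T\succeq\gamma I$. The point $x_0$ is their least-squares estimate, and $B_0=\sigma^{-2}\sum_ia_ia_i^T$.*

*(b) (Random parameter.) We have $x_0=0$ and $x^\star\sim\mathcal N(0,P_0)$, where $P_0$ is deterministic and $\gamma I\preceq P_0\preceq\Upsilon I$.*

Assumption 1 imposes no relation among the matrices $\Sigma_t$. Assumption 2 covers logistic and probit regression, and linear regression with Gaussian, logistic or hyperbolic noise. Under this scaling, each coordinate of $e_t$ is of order one.

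**Theorem 4** *(consistency of the covariance estimate) Under Assumptions 1–3, for any deterministic matrices $A$ with $\|A\|\le1$,*

$$\max_{t\le Td}\frac{|e_t^TAe_t-\operatorname{tr}(AP_t)|}{d}\xrightarrow{\ p\ }0,\qquad \max_{t\le Td}\Big|\frac{e_t^TP_t^{-1}e_t}{d}-1\Big|\xrightarrow{\ p\ }0.$$

The proof is in Appendix A.2. If $e_t$ were exactly $\mathcal N(0,P_t)$ given $(x_t,P_t)$, one step would preserve its first two conditional moments, although not its Gaussianity. We show that in high dimension the mean increment of a quadratic statistic depends on $e_t$ only through other quadratic statistics. Two moments are therefore enough.

**Theorem 5** *(asymptotic normality) Under Assumptions 1–3, for any $n\le Td$,*

$$\frac1d\sum_{j=1}^d\sup_{s\in\mathbb R}\bigg|\Pr\bigg(\frac{x^\star_j-x_{n,j}}{\sqrt{[P_n]_{jj}}}\le s\bigg)-\Phi(s)\bigg|\to0.$$

The proof is in Appendix A.4. It follows that the interval

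$$c^Tx_n\pm\Phi^{-1}(1-\beta/2)\sqrt{c^TP_nc}\tag{2}$$

has coverage $1-\beta+o(1)$ for all but $o(d)$ coordinate vectors $c$.

In linear regression the noise density need not be known. Let $\mathcal C$ be the set of $\varrho$ such that $e^{-\varrho}$ is a density with mean zero and variance $\sigma_\varrho^2\le\Upsilon$, and $\varrho''$ is $\Upsilon$-Lipschitz with values in $[0,\Upsilon]$. Let $\mathcal L(\varrho)$ be the convolution of $e^{-\varrho}$ with $\mathcal N(0,\sigma_\varrho^2/(\alpha_0-1))$. Draw $\lceil\sqrt d\rceil$ further preliminary samples. Let $\hat\varrho\in\mathcal C$ minimize the Kolmogorov distance from $\mathcal L(\hat\varrho)$ to the empirical law of their residuals $y-a^Tx_0$.

**Corollary 6** *Suppose Assumptions 1, 2 and 3(a) hold and $\varrho\in\mathcal C$.*

*(a) Theorems 4 and 5, and Theorem 7 below, remain true when the method uses $\hat\varrho$ and $\sigma^2_{\hat\varrho}$.*

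*(b) If instead all covariates are i.i.d. $\mathcal N(0,\Sigma_a)$, the coverage of (2) tends to $1-\beta$ uniformly over all $c\ne0$, all $x^\star$ and all $\Sigma_a\succ0$.*

Part (b) is the design used in the experiments of [12], and it places no bound on the condition number.

## 4. Limit of the covariance matrix estimate

Fix $\rho>0$. For $0\le v\le\rho$, draw $u\sim\mathcal N(0,\rho-v)$, then $z\sim\mathcal N(u,v)$, and then $y\sim p(\cdot\mid z)$. With $k$ and $h$ evaluated at $(u,y,v)$, define for $m\ge0$

$$K(v,m)=\mathbb E\,\frac{h}{1+mh}=\mathbb E\,\frac{k}{1-(v-m)k},\qquad J(v)=K(v,v)=\mathbb E\,k.\tag{3}$$

A common covariance of the covariates can be turned into the identity by a linear change of variables. This changes only $B_0$ and the norm in which the error is measured.

**Theorem 7** *(exact learning curve) Suppose Assumptions 1–3 hold, $\Sigma_t=I$, and the spectral distribution of $B_0$ converges in probability to a deterministic law $\mu$. Let $\rho=\int b^{-1}\mu(db)$. If $n/d\to\alpha$, then $\|e_n\|^2/d$ and $\langle P_n\rangle$ converge in probability to $v(\alpha)$, where $v:[0,\infty)\to(0,\rho]$ is the unique continuous solution of*

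$$v(\alpha)=\int\frac{\mu(db)}{b+\int_0^\alpha K(v(s),v(\alpha))\,ds}.\tag{4}$$

*The function $v$ is nonincreasing.*

The proof is in Appendix A.6. The equation has memory: a sample processed at accuracy $v(s)$ contributes an amount that also depends on the final accuracy $v(\alpha)$.

## 5. Comparison with first-order and offline methods

Take $P_0=\rho I$. Then (4) is the middle line of

$$\begin{aligned}
1/v_{\rm sgd}(\alpha)&=1/\rho+\textstyle\int_0^\alpha J(v_{\rm sgd}(s))\,ds,\\
1/v(\alpha)&=1/\rho+\textstyle\int_0^\alpha K(v(s),v(\alpha))\,ds,\\
1/v_{\rm off}(\alpha)&=1/\rho+\alpha J(v_{\rm off}(\alpha)).
\end{aligned}\tag{5}$$

The first line is the curve of optimally tuned SGD from statistical physics, obtained by keeping $P_t$ proportional to the identity [10, 17]. The last is the fixed-point equation for the Bayes-optimal offline error [2], and $v_{\rm off}$ denotes any of its solutions in $(0,\rho]$. Our proofs use only the equations.

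Let $J_0=\mathbb E[\ell''(z,y)]$ and $J_2=\mathbb E[\ell''(z,y)^2]$, with $z\sim\mathcal N(0,\rho)$ and $y\sim p(\cdot\mid z)$.

**Theorem 8** *Suppose that $\ell(\cdot,y)$ is not a polynomial of degree at most two, for a set of $y$ of positive measure.*

*(a) The solutions of (5) satisfy $v_{\rm off}(\alpha)<v(\alpha)<v_{\rm sgd}(\alpha)$ for every $\alpha>0$. As $\alpha\to\infty$,*

$$\frac1{v_{\rm off}}=J_0\alpha+O(1),\qquad\frac1v=J_0\alpha+O(1),\qquad\frac1{v_{\rm sgd}}=J_0\alpha-\frac{J_2}{J_0}\log\alpha+O(1).$$

*(b) Under Assumption 3(a) with identity covariance, $v(\alpha)<\sigma^2/(\alpha_0+\alpha-1)$ for every $\alpha>0$, and $1/v=J_0\alpha+O(1)$.*

By part (a), $\mathcal N(x_n,P_n)$ is strictly wider than the offline equation predicts for the posterior, and yet it gives exact coverage. The bound in part (b) is the limiting risk of least squares on all $n_0+n$ samples. The one-pass method therefore beats that estimator whenever the noise is not Gaussian.

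## 6. Conclusion

With smoothed derivatives, the matrix maintained by a stochastic Newton method suffices for inference from $O(d)$ samples, and its limit gives the exact risk.

The results are asymptotic, and we give no rate. They require rank-one Hessians and a correctly specified model, so they do not cover the general objectives or the sketching solver of [12]. Outside linear regression, coverage is averaged over a Gaussian prior. A version for logistic regression at a fixed parameter with unknown design covariance remains open.

## Appendix A. Proofs

We begin with three reductions.

First, under Assumption 3(a), subtract $x_0$ from $x^\star$ and $x_t$, and subtract $a_t^Tx_0$ from $y_t$. The model and the recursion are unchanged. So in both cases $x_0=0$ and $e_0=x^\star$.

Second, an $N\times d$ matrix with i.i.d. standardized sub-Gaussian entries and $N/d\to\alpha_0>1$ has all singular values in $[c\sqrt d,C\sqrt d]$, except with exponentially small probability [19]. Hence, with probability tending to one, $B_0$ and all its leave-one-out versions have spectrum in a fixed compact subset of $(0,\infty)$. Off this *good event* we replace the start by one of type 3(b). This changes no limit.

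Third, rescaling the variables by constants lets us assume $\Sigma_t\preceq I$ and $\gamma I\preceq P_0\preceq I$.

Let $\mathbb E_t$ denote expectation given $x^\star$, the start, and the samples before $t$. When analyzing one step, we drop the index $t$, mark updated quantities by $+$, and write $\xi=a^Te$ and $\bar v=\langle\Sigma P\rangle$. Thus $y\sim p(\cdot\mid u+\xi)$ and $e_+=e+gPa$.

### A.1. Preparation Lemmas

For a density proportional to $e^{-U}$ on $\mathbb R$ with $U''\ge1/v$, the Cramér–Rao and Brascamp–Lieb [5] inequalities state that

$$1/\mathbb E[U'']\le\operatorname{Var}\le\mathbb E[1/U''].\tag{6}$$

The first is an equality only for Gaussian densities. Under such a density, a 1-Lipschitz function is sub-Gaussian about its mean with variance proxy $v$.

**Lemma 9** *Let $(\xi,\omega)$ be centered Gaussian, where $\xi$ is a scalar with variance $v$ and $\operatorname{Cov}(\omega,\xi)=c$. Fix $u$ and draw $y\sim p(\cdot\mid u+\xi)$. Then*

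$$\mathbb E[\omega\mid y]=-gc,\qquad\operatorname{Cov}(\omega\mid y)=\operatorname{Cov}(\omega)-kcc^T,\qquad\mathbb Eg=0,\qquad\mathbb Eg^2=\mathbb Ek.$$

**Proof** Let $v>0$; the case $v=0$ follows by continuity. Given $y$, the variable $z=u+\xi$ has the law $\pi\propto\exp\{-\ell(z,y)-(z-u)^2/2v\}$. Differentiating its normalizing constant in $u$ shows that $\pi$ has mean $u-vg$ and variance $v-v^2k$. Since $\omega-c\xi/v$ is independent of $(\xi,y)$, the first two identities follow. The last two follow from $\mathbb E\xi=0$ and $\mathbb E\xi^2=v$. ■

**Lemma 10** *We have $0\le k\le h\le\Upsilon$ and $|g|\le|\ell'(u,y)|+\Upsilon\sqrt v$. Also,*

$$|\partial_u^rk|\le C(1+v)^3\quad(r\le4),\qquad|\partial_vg|+|\partial_vk|\le C(1+v)^3(1+|g|).$$

*If $y\sim p(\cdot\mid z)$, then $\mathbb Ee^{s\ell'(z,y)}\le e^{\Upsilon s^2/2}$ for all $s$.*

**Proof** The variance of $\pi$ equals $1/(1/v+h)$. So (6) gives $0\le h\le\Upsilon$, and $k=h/(1+vh)$.

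Next, $g=\mathbb E_\pi\ell'$, so $|g-\ell'(u-vg,y)|\le\Upsilon\sqrt v$. By convexity, $\ell'(u-vg,y)=\ell'(u,y)-cvg$ with $c\ge0$. This bounds $g$.

For $2\le r\le6$, the derivative $\partial_u^r\ell_v$ equals $\mathbb E_\pi\ell^{(r)}$ plus a linear combination of joint cumulants, of orders $2$ to $r$, of $\ell',\dots,\ell^{(r-1)}$. These functions are $\Upsilon$-Lipschitz, which bounds $\partial_u^rk$. The bounds in $v$ follow from the heat equation $\partial_v\ell_v=(k-g^2)/2$.

Finally, $1=\int p(y\mid z-s)\,\nu(dy)\ge\mathbb Ee^{s\ell'(z,y)-\Upsilon s^2/2}$. ■

In particular, $0\prec P_{t+1}\preceq P_t\preceq I$. We use two further consequences.

*Freezing.* To freeze an expression is to replace $v$ by $\bar v$, and each quadratic form $a^TAa$ by $\langle\Sigma A\rangle$. Suppose $\|x\|,\|e\|\le M\sqrt d$, and let $A$ be determined by the past with $\|A\|\le1$. Then $g$, $k$, $a^TAa$, $a^TAe$ and $a^TAx$ have bounded conditional moments of every order. By Lemma 10 and the Hanson–Wright inequality, freezing changes the first three by $o(1)$ in every conditional $L^p$ norm. All these bounds are polynomial in $M$.

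*Tame functions.* Call a function $F(w)$ of at most four variables $N$-tame if its partial derivatives of orders $0$ to $4$ are bounded by $N(1+\|w\|)^4$. For $v\le1$ and $i\le2$, consider

$$(u,\xi)\mapsto\int g^i\varphi(k)\,p(y\mid u+\xi)\,\nu(dy).$$

By Lemma 10, its product with a monomial of degree at most two is $C\|\varphi\|_{C^4}$-tame, where the norm is taken over the range of $k$.

**Lemma 11** *Let $F$ be $N$-tame, and let $w_r=b_r^T\zeta$ with $\|b_r\|\le M$. Let $\Gamma$ be the Gram matrix of the $b_r$, and let $\eta=\max_r\|b_r\|_4$. Let $\bar w\sim\mathcal N(0,\bar\Gamma)$ with $\bar\Gamma_{rr}\le M^2$. Then, with $C_M$ polynomial in $M$:*

*(a) $|\mathbb EF(w)-\mathbb EF(\bar w)|\le C_MN(\eta+\max|\Gamma_{rs}-\bar\Gamma_{rs}|)$. The maximum is over pairs with $\partial_r\partial_sF\not\equiv0$. The same bound holds for the first partial derivatives of $F$.*

*(b) $\|\mathbb E[\zeta F(w)]-\sum_rb_r\,\mathbb E\,\partial_rF(w)\|\le C_MN\eta$.*

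**Proof** Replace the entries of $\zeta$ by standard Gaussians one at a time. A third-order Taylor expansion bounds the total change by $C_MN\sum_{r,i}|b_{ri}|^3\le C_M'N\eta$. Then interpolate linearly between $\Gamma$ and $\bar\Gamma$. Along this path, the Gaussian expectation has derivative $\frac12\sum_{r,s}(\bar\Gamma-\Gamma)_{rs}\mathbb E\,\partial_r\partial_sF$. This proves (a), using only three derivatives.

For (b), a Taylor expansion in $\zeta_i$ bounds the $i$-th coordinate of the difference by $C_MN\sum_rb_{ri}^2$. Its norm is therefore at most $C_MN\sum_r\|b_r\|_4^2$. ■

We also need a decoupling bound. If $A,A'$ are determined by the past and have bounded norm, then for any random variable $Y$,

$$\Big|\mathbb E_t[Y\,Aaa^TA']-\frac{\mathbb E_tY}{d}A\Sigma A'\Big|_{\rm dg}\le Cd^{-3/2}(\mathbb E_tY^2)^{1/2}.\tag{7}$$

Indeed, the left side equals $d^{-1}\operatorname{Cov}_t(Y,a^TA'\mathsf SAa)$ for a diagonal sign matrix $\mathsf S$ determined by the past. The quadratic form has conditional variance $O(1/d)$.

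### A.2. Proof of Theorem 4

A *word of degree $j$* is a function $W(P)=A_0PA_1\cdots PA_j$ with deterministic $\|A_i\|\le1$. Products and transposes of words are words. For $W=W(P_t)$, define

$$S_1=\frac{e_t^TWe_t}{d}-\langle P_tW\rangle,\qquad S_2=\frac{x_t^TWe_t}{d},\qquad S_3=\frac{We_t}{\sqrt d},\qquad S_4=\frac{Wx_t}{\sqrt d}.$$

The *defect* of $W$ is $\operatorname{def}_t(W)=|S_1|+|S_2|+\|S_3\|_4+\|S_4\|_4$. Let $\tau$ be the first time that $\|e_t\|^2>2d$, so that $\|x_t\|\le3\sqrt d$ for $t<\tau$. Put

$$\Delta_j(\alpha)=\limsup_{d\to\infty}\ \sup_{\deg W\le j}\ \mathbb E\max_{t\le\tau\wedge\alpha d}\operatorname{def}_t(W).$$

**Lemma 12** *For every $j$, we have $\Delta_j(T)=0$.*

**Proof** A step taken before $\tau$ changes $\|e\|^2$ by $O(1)$ in $L^1$. Hence the expectations above are bounded uniformly in $j$ and $d$.

Given the preliminary covariates, $e_0=U\chi$, where $UU^T=P_0$ and $\chi$ has independent standardized entries with bounded fourth moments. So at time zero, $\mathbb ES_1^2+\mathbb E\|S_3\|_4^4=O(1/d)$, while $S_2$ and $S_4$ vanish. Thus $\Delta_j(0)=0$.

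In the rest of this proof, $C\ge1$ does not depend on $j$. The terms $o(\cdot)$ and $O(\cdot)$ may depend on $j$, but are uniform over words and times.

**Part 1. One-step expansion.** In $e^TW(P)e$, number the left $e$, the $j$ copies of $P$, and the right $e$ by $0,\dots,j+1$. Substitute $e_+=e+gPa$ and $P_+=P-kPaa^TP$. Grouping the terms by the first and last position at which a correction is chosen gives

$$e_+^TW(P_+)e_+-e^TW(P)e=\sum_{0\le i\le i'\le j+1}\omega_i\,\theta_{ii'}\,\tilde\omega_{i'}.\tag{8}$$

Here $\omega_0=\tilde\omega_{j+1}=1$. Otherwise $\omega_i=e^TU_ia$ and $\tilde\omega_{i'}=a^T\tilde U_{i'}e$, where

$$U_i=A_0P\cdots A_{i-1}P,\qquad\tilde U_{i'}=PA_{i'}\cdots PA_j.$$

These words have degrees $i$ and $j+1-i'$. With $r=i'-i$, their degrees sum to $j+1-r$.

The scalar $\theta_{ii'}$ is a signed sum of at most $2^r$ products. Each product has at most $r+1$ factors equal to $g$ or $k$, of which at most two are $g$. Its other factors are forms $a^TAa$, where $\|A\|\le1$ and $A$ depends only on $P$ and $W$.

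Freeze $\theta_{ii'}$ and integrate over $y$. Up to $o(1)$, the corresponding term of (8) becomes a $C^{r+1}$-tame function $F_{ii'}(u,\xi,\omega_i,\tilde\omega_{i'})$. This function does not depend on $e$, and it is linear in each of its last two arguments.

The same expansion holds for $x^TWe$. It holds for $We$ and $Wx$ with $i\ge1$ and with $\omega_i$ replaced by $U_ia$. The increment of $\operatorname{tr}(PW)$ has the form of a single $\theta$ with $r=j+1$.

**Part 2. The drift.** We claim that, for $t<\tau$, the norm of $d$ times the conditional mean increment of each of $S_1,\dots,S_4$ is at most

$$\mathcal R=o(1)+\sum_{r=0}^{j+1}C^{r+1}\sum_{W'\in\mathcal W_r}\operatorname{def}_t(W').\tag{9}$$

Here vectors are measured in $\|\cdot\|_4$. Each $\mathcal W_r$ is a deterministic list of at most $C(j+2)$ words of degree at most $j+1-r$.

Consider $S_1$ or $S_2$. Fix $(x,P)$, and regard $d$ times the mean increment as a function $\mathcal D(e)$, with the response drawn from $p(\cdot\mid a^T(x+e))$. Let $\tilde e\sim\mathcal N(0,P)$ be independent of $a$. By Lemma 9, given $(a,y)$, the vector $\tilde e_+$ has mean zero and covariance $P_+$. So $S_1$ and $S_2$ have mean zero both before and after the step, and

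$$\mathbb E\,\mathcal D(\tilde e)=0.\tag{10}$$

Let $\Gamma(e)$ be the covariance of the arguments of $F_{ii'}$, and set $\bar\Gamma=\mathbb E\,\Gamma(\tilde e)$. By linearity of $F_{ii'}$, Lemma 11(a) does not involve the variances of $\omega_i$ and $\tilde\omega_{i'}$. Every other entry of $\Gamma(e)-\bar\Gamma$ is either zero, or is $S_1$ or $S_2$ of a word of degree at most $j+1-r$. The vectors $b_r$ of that lemma are $S_3$ or $S_4$ of such words.

Summing Lemma 11(a) over all terms therefore gives

$$|\mathcal D(e)-\bar{\mathcal D}|\le\operatorname{poly}(\|e\|/\sqrt d)\,\mathcal R(e).$$

The number $\bar{\mathcal D}$ does not depend on $e$, and the polynomial does not depend on $j$.

Now average this bound over $\tilde e$. At $\tilde e$, the quantities $S_1$, $S_2$ and $\|S_3\|_4$ are $O(d^{-1/4})$ in $L^2$, and $S_4$ is unchanged. By (10), $\bar{\mathcal D}$ satisfies a bound of the form (9). Hence so does $\mathcal D(e_t)$.

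For $S_3$ or $S_4$, a term of $d$ times the mean increment is $U_iL\,\mathbb E_t[\zeta\,\theta_{ii'}\tilde\omega_{i'}]$. By Bessel's inequality, freezing changes it by $o(1)$ in norm. By Lemma 11(b), it is then a linear combination, with coefficients at most $C^{r+1}$, of the vectors $S_3,S_4$ of the words $U_i\Sigma$ and $U_i\Sigma\tilde U_{i'}$, plus an error of Euclidean norm at most $C^{r+1}\eta$. Since $\|\cdot\|_4\le\|\cdot\|$, the bound (9) follows.

**Part 3. Closing the hierarchy.** Before $\tau$, the increments of $S_1$, of $S_2$, and of each coordinate of $S_3$ and $S_4$ are $O(1/d)$ in $L^4$. By Burkholder's inequality, the martingale parts contribute $O(d^{-1/4})$ to the expected maximal defect. Summing (9) and using Fatou's lemma gives, after enlarging $C$,

$$\Delta_j(\alpha)\le\Delta_j(\alpha')+(j+2)\sum_{r=0}^{j+1}C^{r+1}\int_{\alpha'}^\alpha\Delta_{j+1-r}(s)\,ds,\qquad\alpha'\le\alpha\le T.$$

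Suppose that $\Delta_j(\alpha')=0$ for all $j$. Then $\Delta_j^*=\max_{i\le j}(2C)^{-i}\Delta_i$ satisfies

$$\Delta^*_j(\alpha)\le4C^2(j+2)\int_{\alpha'}^\alpha\Delta^*_{j+1}(s)\,ds.$$

Iterating $q$ times and using the uniform bound on $\Delta_j$, we obtain

$$\Delta_j^*(\alpha)\le C\binom{j+q+1}{q}\{4C^2(\alpha-\alpha')\}^q.$$

If $\alpha-\alpha'\le1/(8C^2)$, this tends to zero as $q\to\infty$. The length of this interval does not depend on $j$, so finitely many repetitions reach $T$. ■

Since $\operatorname{def}_\tau(I)>1$, Lemma 12 gives $\Pr(\tau\le Td)\to0$. The first claim of Theorem 4 is the case $W=A$.

For the second claim, $\|B_t\|\le1/\gamma+\Upsilon\|\sum_{s\le Td}a_sa_s^T\|$. By the usual net bound for sub-Gaussian matrices, this is bounded with probability tending to one. So $P_t^{-1}$ is uniformly approximated by polynomials in $P_t$, and Lemma 12 applies again. ■

### A.3. The resolvent along characteristics

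For deterministic $\Lambda\succeq0$, let $R_t(\Lambda)=(B_t+\Lambda)^{-1}\preceq P_t$. Write $K_\rho$ for the function in (3). By Lemma 10 and Gaussian interpolation, it is Lipschitz in $(\rho,v,m)$ on $0\le v\le\rho\le1$, $0\le m\le1$.

Fix $n\le Td$ and $\Lambda_n\succeq0$. Going backward in time, define the deterministic quantities

$$\kappa_t=K_{\mathbb E\rho_t}(\mathbb E\bar v_t,\mathbb E\bar m_t),\qquad\Lambda_t=\Lambda_{t+1}+\kappa_t\Sigma_t/d,\tag{11}$$

where $\rho_t=\langle\Sigma_tP_0\rangle$ and $\bar m_t=\langle\Sigma_tR_t(\Lambda_{t+1})\rangle$. Put $\mathsf R_t=R_t(\Lambda_t)$.

Within one step, write $R=R_t(\Lambda_{t+1})$, $m=a^TRa$, and

$$D=\frac1{1-(v-m)k}=\frac{1+hv}{1+hm}.$$

Then $kD=h/(1+hm)\in[0,\Upsilon]$, and

$$\mathsf R_{t+1}=R-kD\,Raa^TR,\qquad\mathsf R_t=R-\frac{\kappa_t}d\,\mathsf R_t\Sigma R.\tag{12}$$

**Lemma 13** *The following tend to zero, uniformly over $t<n\le Td$, $\Lambda_n\succeq0$ and deterministic $\|A\|\le1$:*

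$$\mathbb E|A(\mathsf R_n-\mathbb E\mathsf R_n)|_{\rm dg},\qquad\mathbb E|\kappa_t-\mathbb E_t[kD]|,\qquad\mathbb E|A(\mathsf R_{t+1}-\mathsf R_0)|_{\rm dg}.$$

**Proof** Let $\varepsilon_d(\alpha)$ be the supremum of the first quantity over $0\le n\le\alpha d$, $\Lambda_n$ and $A$.

Under Assumption 3(b), $\varepsilon_d(0)=0$. Under 3(a), add $\delta I$ to the preliminary Gram matrix. On the good event, this moves the resolvent by $O(\delta)$. By the Sherman–Morrison formula, deleting one sample then changes a diagonal entry of $AR_0(\Lambda)$ by $O_\delta(1/d)$ in $L^2$. The Efron–Stein inequality bounds its variance by $O_\delta(1/d)$. Letting $d\to\infty$ and then $\delta\to0$ gives $\varepsilon_d(0)\to0$.

Since $x_t=e_0-e_t$, Lemma 12 shows that the conditional covariance of $(u,\xi)$ is $\operatorname{diag}(\rho_t-\bar v_t,\bar v_t)+o_p(1)$. Freezing and Lemma 11(a) give $\mathbb E_t[kD]=K_{\rho_t}(\bar v_t,\bar m_t)+o(1)$ in $L^1$. Therefore

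$$\mathbb E|\kappa_t-\mathbb E_t[kD]|\le C\varepsilon_d(t/d)+o(1).$$

By (12) and (7),

$$|\mathbb E_tA(\mathsf R_{t+1}-\mathsf R_t)|_{\rm dg}\le d^{-1}|\kappa_t-\mathbb E_t[kD]|+Cd^{-3/2}.$$

Each diagonal entry has increments $O(1/d)$ in $L^2$, so its martingale part is $O(d^{-1/2})$. Summing over $t$, for $n\le\alpha d$,

$$\mathbb E|A(\mathsf R_{t+1}-\mathsf R_0)|_{\rm dg}\le C\int_0^\alpha\varepsilon_d(s)\,ds+o(1).$$

It follows that $\varepsilon_d(\alpha)\le2C\int_0^\alpha\varepsilon_d(s)\,ds+o(1)$. Gronwall's inequality gives $\varepsilon_d(T)\to0$, and all three claims follow. ■

### A.4. Proof of Theorem 5

Take $\Lambda_n=0$, so that $\|\Lambda_t\|\le\Upsilon T$. Define

$$Z_t=\mathsf R_tB_te_t,\qquad V_t=\mathsf R_tB_t\mathsf R_t\preceq I.$$

Then $Z_n=e_n$ and $V_n=P_n$. We show that the coordinates of $Z_t$ are nearly martingales, with variances given by the diagonal of $V_t$. Within a step, all bounds are on $\{t<\tau\}$, and $o(\cdot)$ is meant in $L^1$, uniformly in $t$.

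**Part 1. Increments.** Let $w=RBe$, $V=RBR$, $\omega=a^Tw$ and $q=a^TVa$. We have $B_+e_+=Be+\{h\xi+g(1+hv)\}a$. Substituting (12) gives

$$Z_{t+1}-Z_t=F\,Ra+\frac\kappa d\,\mathsf R_t\Sigma w,\qquad F=kD(\xi-\omega)+gD,\tag{13}$$

and

$$\begin{aligned}V_{t+1}-V_t={}&\{kD+k^2D^2(q-m)\}Raa^TR-kD(Raa^TV+Vaa^TR)\\&+\frac\kappa d(R\Sigma V+V\Sigma R)+O(d^{-2}).\end{aligned}\tag{14}$$

**Part 2. A Gaussian computation.** With $\Lambda=\Lambda_{t+1}$,

$$RB=I-P\Lambda^{1/2}(I+\Lambda^{1/2}P\Lambda^{1/2})^{-1}\Lambda^{1/2}.$$

Polynomial approximation of $1/(1+s)$ on $[0,\Upsilon T]$ approximates $RB$ uniformly by linear combinations of words. So Lemma 12 applies to it.

By freezing and Lemma 11(a), we may therefore compute expectations up to $o(1)$ under the following law. The variable $u\sim\mathcal N(0,\rho_t-v)$ is independent of the centered Gaussian pair $(\xi,\omega)$, and

$$\operatorname{Var}\xi=v,\qquad\operatorname{Cov}(\xi,\omega)=m,\qquad\operatorname{Var}\omega=q.$$

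In this part $v,m,q$ denote frozen values, and $\delta=v-m$.

By Lemma 9, given $(u,y)$, the variable $\xi-\omega$ has mean $-\delta g$ and variance $q-m+\delta-\delta^2k$. Using $D(1-\delta k)=1$,

$$\mathbb E[F\mid u,y]=g,\qquad\mathbb E[F^2\mid u,y]=g^2+\delta k^2D+k^2D^2(q-m).$$

Since $\mathbb Eg^2=\mathbb Ek$ and $k+\delta k^2D=kD$, we get

$$\mathbb EF^2=\mathbb E[kD+k^2D^2(q-m)].\tag{15}$$

Let $\mathsf F(u,\xi,\omega)=\int F\,p(y\mid u+\xi)\,\nu(dy)$. For every $u$, its mean over $(\xi,\omega)$ is $\mathbb E[g\mid u]=0$. Hence $\mathbb E\,\partial_u\mathsf F=0$.

The operator $\partial_\xi-\partial_u$ annihilates $p(y\mid u+\xi)$. Moreover, since $\delta kD=D-1$,

$$\mathbb E[(\partial_\xi-\partial_u)F\mid u,y]=kD+\delta g\,\partial_u(kD)-\partial_u(gD)=g\,\partial_u(\delta kD-D)=0.$$

Therefore

$$\mathbb E\,\partial_u\mathsf F=\mathbb E\,\partial_\xi\mathsf F=0,\qquad\mathbb E\,\partial_\omega\mathsf F=-\mathbb E[kD].\tag{16}$$

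**Part 3. Characteristic functions.** By Lemma 11(b), (16) and Lemma 13,

$$\|\mathbb E_t[\zeta F]+\kappa L^Tw/\sqrt d\|=o(1).$$

So (13) gives $\|\mathbb E_t(Z_{t+1}-Z_t)\|=o(d^{-1/2})$, and hence

$$\frac1d\sum_j|\mathbb E_t(Z_{t+1,j}-Z_{t,j})|=o(1/d).\tag{17}$$

By (7) and Lemma 13, the second and third terms of (14) cancel in conditional mean, up to $o(1/d)$ in $|\cdot|_{\rm dg}$. Combining this with (7), (13) and (15),

$$\big|\mathbb E_t[V_{t+1}-V_t-(Z_{t+1}-Z_t)(Z_{t+1}-Z_t)^T]\big|_{\rm dg}=o(1/d).\tag{18}$$

Fix $\lambda\in\mathbb R$, and let $\Psi_{t,j}=\exp(\mathrm i\lambda Z_{t,j}+\lambda^2[V_t]_{jj}/2)$. This variable is bounded. The increments of $Z_{t,j}$ and $[V_t]_{jj}$ are $O(d^{-1/2})$ and $O(1/d)$ in every $L^p$. A Taylor expansion with (17) and (18), together with $\Pr(\tau\le n)\to0$, gives

$$\frac1d\sum_j|\mathbb E\Psi_{n,j}-\mathbb E\Psi_{0,j}|\to0.$$

Under Assumption 3(b), $Z_0\sim\mathcal N(0,V_0)$, so $\mathbb E\Psi_{0,j}=1$. Under 3(a), $Z_0=-\sigma^{-2}\sum_i\epsilon_i\mathsf R_0a_i$, which has covariance $V_0$ given the covariates. Lindeberg's argument bounds the distance of the conditional mean of $\Psi_{0,j}$ from one by $C\sum_i|(\mathsf R_0a_i)_j|^3$. Deleting sample $i$ from $\mathsf R_0$ only increases the $i$-th term. So this sum has expectation $O(d^{-1/2})$ on the good event, and $\mathbb E\Psi_{0,j}\to1$ uniformly in $j$.

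Let $p_j=\mathbb E[P_n]_{jj}$. Then $1\ge p_j\ge1/\mathbb E[B_n]_{jj}\ge1/(\gamma^{-1}+\Upsilon T)$. By Lemma 13 and dominated convergence, the average over $j$ of

$$\mathbb E\big|[P_n]_{jj}-p_j\big|+\int\big|\mathbb Ee^{\mathrm i\lambda e_{n,j}}-e^{-\lambda^2p_j/2}\big|\,e^{-\lambda^2}d\lambda$$

tends to zero. This quantity therefore tends to zero uniformly outside a set of $o(d)$ indices. Along any sequence of the remaining indices, the continuity theorem and Slutsky's lemma give $e_{n,j}/\sqrt{[P_n]_{jj}}\to\mathcal N(0,1)$ in distribution. Since $\Phi$ is continuous, the theorem follows. ■

### A.5. Proof of Corollary 6

(a) By (6), the variances in $\mathcal C$ lie in $[1/\Upsilon,\Upsilon]$. Centered log-concave densities with such variances have a common exponential envelope, and $\varrho(0)$ is bounded. Also $|\varrho'(0)|\le\Upsilon^{3/2}$, because $\mathbb E\varrho'(\epsilon)=0$. By the Arzelà–Ascoli theorem, $\mathcal C$ is compact in $C^2_{\rm loc}$.

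The map $\mathcal L$ is continuous. It is injective, since the variance of $\mathcal L(\varrho)$ determines $\sigma_\varrho$, and its characteristic function then determines $\varrho$.

For the preliminary covariance $\Sigma$, the Marchenko–Pastur law gives $\langle\Sigma P_0\rangle\to\sigma^2/(\alpha_0-1)$. By $\Delta_0(0)=0$ and Lemma 11(a), the conditional law of a residual tends to $\mathcal L(\varrho)$. Hence $\hat\varrho\to\varrho$ in probability. After discarding an event of vanishing probability, we may assume that $\hat\varrho$ lies in deterministic neighborhoods shrinking to $\varrho$.

The formulas $g=\mathbb E_\pi\ell'$ and $k=\mathbb E_\pi\ell''-\operatorname{Var}_\pi\ell'$ show that the estimated $g,k$ converge to the true ones, locally uniformly in $(y-u,v)$. They satisfy $0\le h\le\Upsilon$ and $|g|\le C(1+|y-u|+\sqrt v)$. So they are within $o(1)$ of the true frozen values in every $L^p$.

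These are the only properties of the coefficients of the actual run that the proofs use. The identity (10) is applied with the true coefficients. Finally, $P_0$ is multiplied by $1+o(1)$, which changes the initial estimates by $o(1)$.

(b) The procedure is equivariant under translations and invertible linear changes of variables. We may therefore take $x^\star=0$ and $\Sigma_a=I/d$. By rotation invariance, the law of $c^Te_n/\sqrt{c^TP_nc}$ is then the same for all $c\ne0$. Theorem 5 shows that this law tends to $\mathcal N(0,1)$. ■

### A.6. Proof of Theorem 7

We have $0\le\mathbb E\langle P_t-P_{t+1}\rangle\le\Upsilon/d$. So every subsequence of the functions $s\mapsto\mathbb E\langle P_{\lfloor sd\rfloor}\rangle$ has a further subsequence that converges uniformly on $[0,T]$ to a continuous nonincreasing function $v$.

Take $\Lambda_n=0$. By Lemma 13, $\mathbb E\bar m_t=\mathbb E\langle P_n\rangle+o(1)$ uniformly in $t<n$. By (11), $\Lambda_0=\lambda_dI$ with $\lambda_d\to\int_0^\alpha K(v(s),v(\alpha))\,ds$. Lemma 13 also gives $\langle P_n\rangle=\langle(B_0+\lambda_dI)^{-1}\rangle+o_p(1)$. Hence $v$ solves (4).

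For uniqueness, note that every solution is bounded below on $[0,T]$. With $m=v(\alpha)$, equation (4) reads

$$1=\int\frac{\mu(db)}{bm+\int_0^\alpha mK(v(s),m)\,ds}.$$

The function $mK(v,m)=\mathbb E[mh/(1+mh)]$ is nondecreasing in $m$. So the right side has $m$-derivative at most $-c<0$ on the relevant range. It is also Lipschitz in $v(\cdot)$ with respect to the $L^1$ norm. Two solutions therefore satisfy $|v(\alpha)-\tilde v(\alpha)|\le C\int_0^\alpha|v-\tilde v|$, and so they coincide.

Lemma 13 and Theorem 4 now give the two limits in probability. ■

### A.7. Proof of Theorem 8

We first prove that, for $0\le m<v\le\rho$ and $\delta=v-m$,

$$J(v)<K(v,m)\le J(m),\qquad J(m)-K(v,m)\le C\delta^2,\tag{19}$$

and that $K(v,m)<J(m)$ when $m>0$.

If $\ell''(\cdot,y)\not\equiv0$ and $v>0$, the upper bound in (6) gives $k>0$. This proves the first inequality and shows that $J(\rho)>0$.

For the others, generate $z$ in two stages, $u'\sim\mathcal N(u,\delta)$ and $z\sim\mathcal N(u',m)$. Let $k'=k(u',y,m)$ and $\bar k=\mathbb E[k'\mid u,y]$, so that $\mathbb E\bar k=J(m)$. Given $(u,y)$, the density of $u'$ is proportional to $\exp\{-\ell_m(u',y)-(u'-u)^2/2\delta\}$. By Lemma 9, its variance is $\delta(1-\delta k)$. Thus (6) gives

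$$\frac1{1+\delta\bar k}\le1-\delta k\le\mathbb E\Big[\frac1{1+\delta k'}\,\Big|\,u,y\Big]\le\frac1{1+\delta\bar k}+\delta^2\operatorname{Var}(k'\mid u,y).$$

The last variance is at most $C\delta$, because $k'$ is Lipschitz in $u'$. Hence

$$\bar k-C\delta^2\le\frac{k}{1-\delta k}\le\bar k.$$

Taking expectations proves (19). Equality on the right forces $\ell_m(\cdot,y)$ to be quadratic. For $m>0$, uniqueness of the Laplace transform of $e^{-\ell(z,y)-z^2/2m}$ then forces $\ell(\cdot,y)$ to be quadratic. This proves strictness.

(a) Let $\psi(\alpha)=1/\rho+\int_0^\alpha J(v(s))\,ds$. By (19), for $\alpha>0$,

$$\psi(\alpha)<\frac1{v(\alpha)}<\frac1\rho+\alpha J(v(\alpha)).\tag{20}$$

Since $J$ is decreasing, $\psi'\ge J(1/\psi)$. Comparison of ordinary differential equations gives $\psi\ge1/v_{\rm sgd}$, and so $v<v_{\rm sgd}$.

Suppose that $v_{\rm off}(\alpha)\ge v(\alpha)$. Since $v_{\rm off}(\alpha)<\rho$, we have $v_{\rm off}(\alpha)=v(s)$ for some $0<s\le\alpha$. The upper bound in (20) at $s$ then contradicts the last line of (5). Hence $v_{\rm off}<v$.

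Because $J\ge J(\rho)>0$, all three curves are $O(1/(1+\alpha))$. By (19),

$$\frac1{v(\alpha)}=\frac1\rho+\alpha J(v(\alpha))+O\Big(\int_0^\infty v(s)^2ds\Big).$$

Since $J$ is Lipschitz and $J(0)=J_0$, this gives the expansion of $1/v$. The expansion of $1/v_{\rm off}$ follows in the same way.

Next, (19) gives $K(v,0)=J_0+O(v^2)$, while (3) gives $K(v,0)=J(v)+v\,\mathbb Ek^2+O(v^2)$. Lemma 10 and Gaussian interpolation give $\mathbb Ek^2=J_2+O(v)$. Thus $J(v)=J_0-J_2v+O(v^2)$, and

$$\frac1{v_{\rm sgd}(\alpha)}=J_0\alpha-J_2\int_0^\alpha v_{\rm sgd}(s)\,ds+O(1).$$

This implies $v_{\rm sgd}(\alpha)=1/(J_0\alpha)+O(\alpha^{-2}\log\alpha)$. Substituting it back gives the last expansion.

(b) Here $\mu$ is a Marchenko–Pastur law. Its transform $m=\int(b+\lambda)^{-1}\mu(db)$ satisfies $1/m=\lambda+\alpha_0/(\sigma^2+m)$. So (4) becomes

$$\frac1{v(\alpha)}=\frac{\alpha_0}{\sigma^2+v(\alpha)}+\int_0^\alpha K(v(s),v(\alpha))\,ds.$$

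The quantity $J(v)$ is the Fisher information of $\epsilon+\sqrt vG$. Since $\epsilon$ is not Gaussian, it exceeds $1/(\sigma^2+v)$. By Jensen's inequality,

$$K(v,m)\ge\frac{J(v)}{1-(v-m)J(v)}>\frac1{\sigma^2+m}.$$

Hence $1/v(\alpha)>(\alpha_0+\alpha)/(\sigma^2+v(\alpha))$, which is the stated bound. The expansion follows as in (a). ■
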